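# Can One Escape by Going in Circles? Determinacy by Chain Views is Undecidable for Simple Paths and for Trails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of views determines a query if any two databases that agree on the views agree on the query. Głuch, Marcinkowski and Ostropolski-Nalewaja proved that this is undecidable for Regular Path Queries, and later for finite regular languages. Under the usual semantics, where a path may repeat vertices and edges, some disjunction in the views is indispensable: if every view is a single word, the problem is decidable for all regular queries.

We show that no disjunction in the views is needed once repetition is forbidden. Under the simple path semantics, and under the trail semantics, determinacy is undecidable when every view is a single word and the query is a finite set of words. The alphabet is part of the input, and the result holds for both finite and unrestricted databases. For simple paths the query cannot be reduced to one word: that case is decidable.

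## 1. Introduction

**Query determinacy problem (QDP).** An instance consists of a finite set $\mathcal Q$ of queries, called views, and a query $Q_0$. We ask whether any two databases with the same answers to all the views have the same answer to $Q_0$. The *finite* version considers finite databases only, and the *unrestricted* version considers all of them.

**QDP for Regular Path Queries.** A Regular Path Query (RPQ) selects the pairs of vertices joined by a path whose label belongs to a regular language. Decidability of QDP for RPQs was asked in [CGLV02] and refuted in [GMO18]. The strongest negative result we know is [GMO19], where the views and the query are finite languages. On the positive side, Afrati [A11] showed decidability for *chains*, that is, for single words (see also [KMO22]), and Francis [F17] obtained an asymptotic result over one letter.

Both undecidability proofs rely on views such as $\alpha+\beta$, which let the two databases join the same vertices by different words. Without such views the problem is decidable, however complicated the regular query is (Proposition 1.3).

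**Three semantics.** These results are proved for *walks*, which may repeat vertices and edges. One can instead match only *simple paths*, which repeat no vertex [MW95], or only *trails*, which repeat no edge. Trails are the default in Cypher [F18], and both restrictions are available in GQL and SQL/PGQ [D22]. We always use the same semantics for the views and for the query.

**Our contribution.** We remove all unions and stars from the views.

**Theorem 1.1.** *Under the simple path semantics, and under the trail semantics, QDP is undecidable for instances in which every view is a single word and the query is a finite language. This holds in the finite and in the unrestricted version, with the alphabet being part of the input.*

Two easier results mark the limits of this theorem. Both hold in the finite and in the unrestricted version. The first shows that, for simple paths, the union in the query has to stay.

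**Theorem 1.2.** *Under the simple path semantics, a finite set $\mathcal Q$ of words determines a word $q$ if and only if $q\in\mathcal Q$ or every letter of $q$ is in $\mathcal Q$.*

The second, a direct consequence of Afrati's criterion, shows that both the semantics and the presence of cycles are essential.

**Proposition 1.3.** *For single-word views and a regular query, QDP is decidable under the walk semantics. Over acyclic databases it is decidable under all three semantics.*

Regarding the technique, we take red-green structures from [GM15, GMO18]. From [GMO18] we also take the trick of forbidding a word by putting it both among the views and in the query. The idea of keeping every relevant vertex close to both ends of the query comes from [GMO19]. Word problems were used in [FSS15] for views that are conjunctions of RPQs, and Figueira and Romero [FR23] showed that an injective semantics can make containment of such conjunctions undecidable.

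The new ingredient is a way of changing words with chain views alone. If a walk must exist but must not be simple, it contains a cycle, and skipping the cycle gives a different word between the same vertices. We will control exactly where these cycles appear.

**Remark.** Both [GMO18] and [GMO19] note that their constructed graphs are acyclic, and conclude that their results hold for simple paths too. This argument covers databases that are required to be acyclic. In general one must also exclude cyclic counterexamples, and the reduction of [GMO18] does not.

To see this, in the notation of that paper, take the unsolvable tiling instance that forbids exactly the pairs "vertical, then horizontal". Shade $\mathbb G_1$ arbitrarily and identify $v_{0,1}$ with $a$. The good views still agree, no simple path is bad or ugly, and $Q_0(a,b)$ holds in green only. So there is no determinacy under the simple path semantics. Theorem 1.1 shows that the undecidability claim itself is nevertheless true.

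**Organization of the paper.** Sections 2 and 3 introduce the tools, and Section 4 presents the reduction for simple paths. Its correctness is proved in Sections 5–10. Section 11 transfers it to trails. Section 12 proves Theorem 1.2 and Proposition 1.3.

## 2. Preliminaries

**Structures.** A structure is a set of labelled edges $x\xrightarrow{\ell}y$ over a finite alphabet. As in [GMO18], there are no parallel edges with the same label. Views and queries consist of nonempty words.

**Shortening.** To *shorten* a walk is to delete closed subwalks from it, zero or more times. The new label is a *subword* (a subsequence) of the old one, and every maximal deleted segment is closed. Every walk between two different vertices can be shortened to a simple path.

## 3. Red-Green Structures

### 3.1 Counterexamples

We draw two databases on one set of vertices, one in green and one in red. An edge belonging to both is *two-coloured*. Every walk we consider lies within one colour.

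A *counterexample* is a red-green structure with vertices $a,b$ in which each view has the same answer in both colours, while $Q_0(a,b)$ holds in green but not in red. Determinacy (finite determinacy) fails exactly when a counterexample (a finite one) exists. Following [GMO18], we call the builder of a counterexample *Fugitive*.

### 3.2 Completion

A simple path from $a$ to $b$ never enters $a$ and never leaves $b$. So Fugitive can satisfy many views for free.

Fix a number $N$ and a set $\Lambda$ of letters. Let $U_a$ consist of $a$ and $N+1$ new vertices, and let $U_b$ consist of $b$ and $N+1$ other new vertices. The *$\Lambda$-completion* of a structure adds these vertices and the following two-coloured edges:

- with every letter, from each vertex to each other vertex that lies in $U_a$;
- with every letter, from each vertex of $U_b$ to each other vertex;
- with every letter of $\Lambda$, from $a$ to $b$.

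**Lemma 3.1.** *(i) Completion creates no new simple path of length at least 2 from $a$ to $b$.*

*(ii) Let $2\le |w|\le N$ and $x\ne y$. The completion has a two-coloured simple path labelled $w$ from $x$ to $y$ in each of these cases:*

- *$x\in U_b$ or $y\in U_a$;*
- *$x=a$, $y\neq b$, and the first letter of $w$ is in $\Lambda$;*
- *$y=b$, $x\ne a$, and the last letter of $w$ is in $\Lambda$.*

*Proof.* The set $U_a$ can be left only from $a$, and $U_b$ can be entered only at $b$. This gives (i). For (ii), route the path through new vertices of $U_b$ or of $U_a$. In the second case start with the edge from $a$ to $b$, and in the third case end with it. ∎

## 4. The Reduction

### 4.1 The source of undecidability

**Definition 4.1 (Our Triangle Problem).** An instance consists of the following finite data.

- A set of *states*, each with a *sort*.
- A set of *rules* $\tau:s\to t$, where $s$ and $t$ are states of different sorts.
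- A state $\star$, the only one of its sort (also called $\star$). No rule enters it, and every state is reachable from it by rules.
- A set of *triangles*. These are triples of rules $(\tau_1,\tau_2,\tau_3)$ whose sorts have the form $X\to Y$, $Y\to Z$, $Z\to X$.
- Two *clashing* states $s_1,s_2$ of the same sort.

A *solution* consists of nonempty sets $D_s$ and functions $f_\tau:D_s\to D_t$, one for each rule $\tau:s\to t$, such that:

1. for every triangle, $f_{\tau_3}(f_{\tau_2}(f_{\tau_1}(x)))=x$ whenever the left side is defined;
2. $D_{s_1}\cap D_{s_2}=\emptyset$.

**Lemma 4.2.** *Existence of a solution is undecidable, and so is existence of a finite solution.*

*Proof.* Given a finitely presented group $K$ and a word $g$, it is undecidable whether $g=1$ in $K$ [N55, B59]. It is also undecidable whether $g=1$ in every finite quotient of $K$ [S81].

By adding generators we may assume that $g$ is a generator and that the presentation has the following form. There is a generator $z$ with the relation $z=1$. Each generator $h$ has an inverse generator $\bar h$, where $\bar{\bar h}=h$ and $\bar z=z$. The other relators form a set $R$ of words of length 3, which includes $h\bar hz$, $hz\bar h$ and $zh\bar h$ for every $h$.

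Take states $\star,0,1,2$, each its own sort, a state $r$ of sort 0, and clashing states $s_1,s_2$ of sort 1. The rules are:

- $\star\to r$, with no label;
- $X\to X+1 \pmod 3$ labelled $h$, for each $X\in\{0,1,2\}$ and each generator $h$;
- $r\to1$ labelled $z$, $r\to s_1$ labelled $g$, and $r\to s_2$ labelled $z$.

The triangles are all triples with matching sorts whose labels spell a word of $R$.

Suppose $g\ne1$ in a quotient $\Gamma$ of $K$. Put $D_0=D_1=D_2=\Gamma$, $D_\star=D_r=D_{s_2}=\{1\}$ and $D_{s_1}=\{g\}$. Let each labelled rule multiply on the right by its label. This is a solution, and it is finite if $\Gamma$ is.

Conversely, take a solution. The generators act on the right on the disjoint union of $D_0,D_1,D_2$, and each word of $R$ acts as the identity. The special relators show that the generators act as permutations, that $z^3$ acts trivially, and that $z$ commutes with every generator. So $h\mapsto hz^{-1}$ defines an action of $K$.

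Let $x\in D_r$. The triangle labelled $zzz$ that starts with $r\to1$ gives $x\in D_0$. Since $xgz\bar g=x$, the triangle labelled $z\bar gg$ that ends with $r\to s_1$ gives $xg\in D_{s_1}$. Likewise $xz\in D_{s_2}$. Hence $xg\ne xz$, and $g$ is nontrivial in this action of $K$. The action is on a finite set if the solution is finite. ∎

Fix an instance. Whenever we speak of a rule $\tau:s\to t$, the sorts of $s$ and $t$ are called $X$ and $Y$.

### 4.2 The spine and the working views

The alphabet contains $\alpha$, $\omega$, letters $i_X,o_X$ for each sort $X$, a letter $\tau$ for each rule, and the new letters introduced below.

A *module* is a word $mnk$ of three new letters. Each module has its own three letters, but we omit the indices. The letters $m$ are *private*, and all other letters are *public*.

The *hubs* are $H$, $E$, and $A_s,B_s$ for each state $s$. A *cell* is a word with a source hub and a target hub. The cells are listed below, where $d,u,v$ and the modules are new for each rule.

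| Cell | Source | Word | Target |
|---|---|---|---|
| entry, for each hub $h\ne H,E$ | $H$ | $\mathrm{in}(h)$, two new letters | $h$ |
| exit, for each hub $h\ne H,E$ | $h$ | $\mathrm{out}(h)$, two new letters | $E$ |
| growing, for each $\tau:s\to t$ | $B_s$ | $\tau\, i_Yo_Y\,mnk\,d$ | $B_t$ |
| guarding, for each $\tau:s\to t$ | $A_t$ | $u\,mnk\,v$ | $A_s$ |
| seed | $A_\star$ | $i_\star o_\star$ | $B_\star$ |

The *spine* is a simple path from $a$ to $b$, whose label we call $q$. It consists of, in order:

1. an edge $\alpha$, a module, and an edge $\eta$ ending in $H$;
2. edges with new letters that visit all the hubs $A_s,B_s$, and one further such edge;
3. for each cell, a new *front* module, the word of the cell, and a new *back* module, with the seed cell coming last;
4. an edge with a new letter ending in $E$, and an edge $\omega$.

The only letters that can repeat in $q$ are $i_X,o_X$ with $X\neq\star$. In particular, the first and last letter of a cell occur in $q$ only once. The spine vertices of a module are written
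$$p_0\xrightarrow{m}p_1\xrightarrow{n}p_2\xrightarrow{k}p_3 .$$

The *working views* are the following words. None of them repeats a letter.

- **(W1)** $mn$, for each module.
- **(W2)** $mnk\,\ell$ and $\ell' m'$, for each cell. Here $\ell,\ell'$ are its first and last letters, $mnk$ is its front module, and $m'$ begins its back module.
- **(W3)** $o_X\tau\, i_Yo_Y\,m$, for each rule $\tau$, with $m$ from inside its growing cell.
- **(W4)** $mnk\,v\,i_Xo_X\tau\, i_Y$, for each rule $\tau$, with $mnk\,v$ from its guarding cell.

### 4.3 The intended structures

Take nonempty sets $D_s$ and functions $f_\tau:D_s\to D_t$, with $|D_\star|=1$. They need not form a solution. We build a structure $\mathbb M(D)$. Start from the spine, with its private edges green and its public edges two-coloured. Then add the following edges, all two-coloured unless stated otherwise.

- For each module, add a **red** edge $p_0\xrightarrow{m}p_3$, called its *shortcut*, and an edge $p_3\xrightarrow{n}p_2$.
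- For each cell from $h$ to $h'$, let $c,c'$ be its first and last inner vertices on the spine. Add $h\xrightarrow{\ell}c$ and $c'\xrightarrow{\ell'}h'$. For its front module, add a new path labelled $mnk$ from $p_0$ to $h$. For its back module, add $m$-edges from $h'$ to $p_1$ and to $p_3$.
- For each rule $\tau:s\to t$, add $m$-edges from $B_t$ to $p_1$ and $p_3$ of the module inside the growing cell. Add a new path labelled $mnk\,v\,i_Xo_X\tau$ from $p_0$ of the module inside the guarding cell to $A_t$. Add $A_t\xrightarrow{i_Y}T_\tau$, where $T_\tau$ is the vertex between $i_Y$ and $o_Y$ in the growing cell.

The new paths are called *rails*, and everything built so far is the *frame*. It does not depend on $D$.

Finally, add an *element* $(X,x)$ for every $x$ in a set $D_s$ of sort $X$. The element of sort $\star$ is identified with the inner vertex of the seed cell. For $x\in D_s$ and $\tau:s\to t$, add the two-coloured paths
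$$A_s\xrightarrow{i_X}(X,x)\xrightarrow{o_X}B_s,\qquad (X,x)\xrightarrow{o_X}j\xrightarrow{\tau}j'\xrightarrow{i_Y}(Y,f_\tau(x)).$$
The first path is added also for states with no outgoing rule. The *junctions* $j,j'$ are new for each pair $(\tau,x)$.

Let $\mathbb T$ be the finite structure obtained when every $D_s$ is $\{0\}$. Each $\mathbb M(D)$ has a homomorphism onto $\mathbb T$ that fixes the frame and sends no other vertex into it.

### 4.4 The instance

A walk in $\mathbb T$ is *tame* if it repeats no vertex of the frame. A word is *plausible* if it labels a tame walk from $a$ to $b$, in either colour. For hubs $h,h'$ other than $H,E$, write
$$[h,w,h']=\alpha\,m\,\eta\;\mathrm{in}(h)\;w\;\mathrm{out}(h')\,\omega,$$
where $m$ belongs to the first module of the spine.

A word is *legal* if it is plausible and is none of the following:

- $[A_s,\ i_Xo_X\tau_1i_Yo_Y\tau_2i_Zo_Z\tau_3i_Xo_X,\ B_t]$, for a triangle in which $\tau_1$ starts in $s$ and $\tau_3$ ends in $t$;
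- $[A_{s_1},\ i_Xo_X,\ B_{s_2}]$, where $X$ is the sort of the clashing states.

Put $N=|q|$. Let $\mathrm{Bad}$ be the set of nonempty illegal words $w\notin\{\alpha,\omega\}$, of length at most $N$, such that:

- $\alpha$ occurs in $w$ at most as the first letter, and $\omega$ at most as the last;
- $w$ begins with $\alpha$, or ends with $\omega$, or has only public letters.

We define
$$Q_0=\{q\}\cup\mathrm{Bad}.$$
The set $\mathcal Q$ consists of the public letters, the working views, and those words of $\mathrm{Bad}$ that begin with $\alpha$ or end with $\omega$. Each of these words is a separate view. Since $\mathbb T$ is finite, the instance is computable.

## 5. The structure of the proof of correctness

By Lemma 4.2, the simple path half of Theorem 1.1 follows from:

**Lemma 5.1.** *Under the simple path semantics, $(\mathcal Q,Q_0)$ has a counterexample (a finite counterexample) if and only if the instance of Our Triangle Problem has a solution (a finite solution).*

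Section 10 turns a solution into a counterexample. For the other direction we isolate the facts we need, so that the same argument will serve for trails.

We use a relation of *conflict* between edges. Conflicting edges have the same label, their sources have the same outgoing edges, and their targets have the same incoming edges. A path is *proper* if it is simple and no two of its edges conflict. For the simple path semantics an edge conflicts only with itself, so "proper" just means "simple".

Take a counterexample and delete its self-loops, which changes no answer. Then:

- **(F1)** Every edge with a public letter is two-coloured.
- **(F2)** There is a green proper path labelled $q$ from $a$ to $b$, and no red one.
- **(F3)** If a simple path is labelled by a working view, then the other colour has a walk with the same label and ends whose inner vertices are pairwise distinct. We call this walk a *witness*.
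- **(F4)** No proper path from $a$ to $b$, of either colour, has its label in $\mathrm{Bad}$.

Facts (F1) and (F3) hold because the views agree. Each word of $\mathrm{Bad}$ is a view or has only public letters, so if it holds at $(a,b)$ in either colour then it holds in red. This gives (F4), and (F2) follows.

Sections 6–9 use only (F1)–(F4). We identify the green path of (F2) with the spine, and show that Fugitive obeys three principles:

- **(I)** He builds all the shortcuts.
- **(II)** He attaches every cell to its two hubs.
- **(III)** His short walks between hubs can be shortened to walks whose labels occur in $\mathbb T$.

All three rest on the following observation.

**Observation 5.2.** *Consider a walk of length at most $N$, without conflicts, that begins with the spine's $\alpha$-edge, ends with its $\omega$-edge, and has no other $\alpha$ or $\omega$. Suppose no private edge lies between an inner occurrence of $a$ and a later inner occurrence of $b$. Then every shortening of this walk to a simple path has a legal label.*

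*Proof.* The label begins with $\alpha$, ends with $\omega$, or is public. It is not the single letter $\alpha$ or $\omega$, because neither of these spine edges joins $a$ to $b$. If it were illegal, it would be in $\mathrm{Bad}$, against (F4). ∎

## 6. Principle I: shortcuts

We first record two properties of $\mathbb T$. The first is read off the definition.

**Observation 6.1.** *On a walk in $\mathbb T$, the letters of a module behave as follows.*

- *After $m$ can come only $n$, or the letter that follows the module in $q$.*
- *Before $n$ can come only $m$ or $k$.*
- *After $n$ can come only $k$, and before $k$ only $n$.*

For a set $S$ of modules, let $q_S$ be $q$ with $nk$ deleted from each module in $S$. Let $q'$ be $q_S$ for the set of all modules. The *red spine* is the path labelled $q'$ that follows the spine and takes every shortcut.

**Lemma 6.2.** *Let $W$ be a tame walk from $a$ to $b$.*

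*(i) If $W$ is labelled $q_S$, then either $W$ is green and $S=\emptyset$, or $W$ is red and $q_S=q'$.*

*(ii) Suppose the label of $W$ begins with $w\ell$, where $w$ is a prefix of $q'$ not containing $o_\star$, and $\ell$ is neither $\omega$ nor a letter $n$. Then $W$ follows the red spine while reading $w$.*

*Proof.* A walk that follows the spine and reads $q_S$ can leave the spine's order in three ways.

1. The last letter of a cell may take it to the target hub. That hub has already been visited, unless it is $E$. After $E$ only $\omega$ can follow, since $W$ must end with $E\xrightarrow{\omega}b$.
2. The letter $o_\star$ may take it to a junction. Then a rule letter must follow, whereas $q_S$ continues with an $m$.
3. A letter $m$ may take it onto a rail, where $n$ must follow. The rail either ends in a visited hub, or continues after $mnk\,v$ with $i_X$, where $q_S$ has an $m$.

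So in (i) the walk stays on the spine. A green walk must read $mnk$ in every module. A red walk must take every shortcut, after which reading $nk$ would return it to $p_3$. This proves (i).

In (ii) the second case does not arise. The first and third cases, and a green step to $p_1$, would repeat a hub or force the next letter to be $\omega$ or $n$. ∎

**Lemma 6.3 (Principle I).** *Fugitive's structure contains the red shortcut of every module.*

*Proof.* For each module, (W1) gives a red witness $p_0\xrightarrow{m}z\xrightarrow{n}p_2$. Here $z\ne a$. Otherwise the public edge $a\xrightarrow{n}p_2$, followed by the green spine, would be a proper path with an implausible label ending in $\omega$, against (F4).

Substituting all these witnesses into the spine gives a red walk labelled $q$. Shorten it to a simple path. By Observation 5.2 its label is plausible.

Spine vertices are distinct, so each maximal deleted segment starts or ends at some $z$. By Observation 6.1 it cannot end at $z$. If it starts at $z$, the same observation shows that it consists of the two edges $nk$, so $z=p_3$.

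Thus the label is $q_S$, and $z=p_3$ for each module in $S$. By (F2), $S\neq\emptyset$. By Lemma 6.2(i), $S$ contains all modules. ∎

In particular, the red spine is present in Fugitive's structure.

## 7. Principle II: attaching the cells

**Lemma 7.1 (Principle II).** *For each cell from $h$ to $h'$, Fugitive's structure contains the edges $h\xrightarrow{\ell}c$ and $c'\xrightarrow{\ell'}h'$ of Section 4.3.*

*Proof.* For the front module, (W2) gives a red witness
$$p_0\xrightarrow{m}z_1\xrightarrow{n}z_2\xrightarrow{k}z_3\xrightarrow{\ell}c .$$
Precede and follow it by the red spine, and shorten the result to a simple path $P$. By Observation 5.2 the label of $P$ is plausible. Each maximal deleted segment joins some $z_i$ to a spine vertex, and Observation 6.1 excludes $i=1,2$.

Suppose $P$ keeps $mnk$. By Lemma 6.2(ii), a tame walk with the same label is red and is at $p_0$ when it starts reading $mnk$. It then repeats $p_3$, or follows the rail to the visited hub $h$. Both are impossible.

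So $z_3$ lies on the red spine no later than $p_0$, and $P$ reads $\ell$ directly after the prefix of $q'$ leading to $z_3$. By Lemma 6.2(ii), this spine vertex has an outgoing $\ell$-edge in $\mathbb T$. The only such vertex up to $p_0$ is $h$. Hence $z_3=h$.

For the back module, (W2) gives a red witness $c'\xrightarrow{\ell'}z\xrightarrow{m}p_1$. Extend it by $nk$ and, on both sides, by the red spine. By Lemma 6.2(i) the resulting label is implausible. So, by Observation 5.2, $z$ occurs elsewhere on this walk, and deleting the closed subwalk leaves a plausible label. There are two cases.

- The other occurrence is earlier. By Lemma 6.2(ii), this vertex has an outgoing edge in $\mathbb T$ labelled by the back module's $m$. The only candidate up to $c'$ is $h'$.
- The other occurrence is later. By Lemma 6.2(ii), a tame walk with the shortened label reads $\ell'$ at $c'$. It cannot move to $p_0$ or, for the seed, to a junction, because the letter needed next is not in the remaining suffix. So it moves to $h'$, which must be unvisited. Thus $h'=E$, the remaining suffix is $\omega$, and $z=E$. ∎

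Each cell is now a green path from its source to its target. The entry, exit and seed cells are two-coloured.

## 8. Principle III: walks between hubs

A *core letter* is a letter that occurs in the word of a growing, guarding or seed cell. In this section $h,h'$ are distinct hubs other than $H,E$.

**Observation 8.1.** *Let $w$ consist of core letters. Every plausible subword of $[h,w,h']$ has the form $[h,w',h']$, and a tame walk for it is red and reads $w'$ from $h$ to $h'$. The same holds in green if the first module is written in full and kept in the subword.*

*Proof.* Starting from $a$, the available letters force the walk through the first module, then $H$, then the entry cell of $h$. The last letter of this cell cannot lead into its back module, whose $m$ is unavailable. So it leads to $h$. Reading backwards from $b$ forces the exit cell of $h'$ in the same way. ∎

**Lemma 8.2 (Principle III).** *Let $U$ be a walk from $h$ to $h'$ in Fugitive's structure, without conflicts, labelled by at most 11 core letters. Suppose that $U$ has no private edge, or that it has exactly one and all its vertices on one side of that edge are spine vertices other than $a,b$.*

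*Then $U$ can be shortened to a walk whose label $w'$ labels a tame walk from $h$ to $h'$ of the same colour. If $U$ is red, then $[h,w',h']$ is legal.*

*The same holds if $U$ starts at a vertex with the same incoming edges as $h$, or ends at a vertex with the same outgoing edges as $h'$.*

*Proof.* Extend $U$ to a walk from $a$ to $b$, using the first module (its shortcut if $U$ is red), the entry cell of $h$ and the exit cell of $h'$. Apply Observations 5.2 and 8.1. In green, the shortening cannot delete just the first module's $nk$, since $p_1\ne p_3$. ∎

To use this principle we need the possible words $w'$. For a rule $\tau:s\to t$, put $\sigma=i_Xo_X\tau\, i_Yo_Y$.

**Observation 8.3.** *The last column lists all subwords of $w$ that label a tame walk between the given hubs.*

| | Hubs | $w$ | Subwords |
|---|---|---|---|
| (a) | $A_s$ to $B_t$ | $\sigma\,mnk\,d$ | $\sigma$; $w$ (green only); $\sigma md$ (red only) |
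| (b) | $A_t$ to $B_t$ | $u\,mnk\,v\,\sigma$ | $i_Yo_Y$; $w$ (green only); $umv\sigma$ (red only) |
| (c) | $B_r$ to $B_t$, with $r$ of sort $X$ | $\tau\,i_Yo_Y$ | none |
| (d) | $A_s$ to $A_r$, with $r$ of sort $Y$ | $i_Xo_X\tau$ | none |
| (e) | those of a triangle in Section 4.4 | $i_Xo_X\tau_1\cdots\tau_3i_Xo_X$ | $i_Xo_X$; $w$ |

*In (a) the letters $m,n,k,d$ come from the growing cell of $\tau$. In (b) the letters $u,m,n,k,v$ come from its guarding cell.*

*Proof.* After $i_X$ must come $o_X$. With the available letters, the walk can then stop at a $B$-hub of sort $X$, or continue with a rule whose source has sort $X$. Such a rule leads to a junction or into its growing cell, and must be followed by $i_Yo_Y$. Through a junction the walk can now be at a $B$-hub of sort $Y$ or at another junction. Through the growing cell it is at $p_0$ and needs that cell's $m$. This gives (c), (d) and (e).

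In (a), it shows that every walk begins with $\sigma$. From $p_0$ it then reads $mnk\,d$ in green or $md$ in red. Continuing from $B_t$ would repeat $B_t$.

In (b), a walk beginning with $i_Y$ reads $i_Yo_Y$. A walk beginning with $u$ cannot take the rail, which returns to $A_t$. So it crosses the guarding cell to $A_s$, and then needs all of $\sigma$. ∎

## 9. And now a solution appears

For each state $s$, of sort $X$, define in Fugitive's structure
$$D_s=\{x : A_s\xrightarrow{i_X}x\xrightarrow{o_X}B_s\}.$$
The seed cell gives $D_\star\ne\emptyset$. For $\tau:s\to t$, a *$\tau$-step* from $x\in D_s$ to $y$ is a walk
$$x\xrightarrow{o_X}j\xrightarrow{\tau}j'\xrightarrow{i_Y}y\qquad\text{such that}\qquad y\xrightarrow{o_Y}B_t .$$
All these edges are public.

**Lemma 9.1.** *There is a $\tau$-step from every $x\in D_s$.*

*Proof.* Consider the green walk from $A_s$ through $x$ to $B_s$, and along the growing cell to $B_t$. None of its first five edges lies on a closed subwalk. Otherwise we could delete that subwalk and apply Principle III, contradicting 8.3(a). So $x$ differs from the other vertices of this walk, which are distinct spine vertices.

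The part from $x$ to $p_1$ is therefore a simple path labelled by (W3). Replace it by a red witness. The whole walk is now red, and by 8.3(a) it shortens to $\sigma$ or to $\sigma md$. The second would mean $p_1=p_3$. So the segment $mnk\,d$ is closed, and the last inner vertex of the witness is $B_t$. The witness thus begins with a $\tau$-step. ∎

**Lemma 9.2.** *In a $\tau$-step, $j$ does not have the same incoming edges as any $B_r$ with $r$ of sort $X$. Likewise, $j'$ does not have the same outgoing edges as any $A_r$ with $r$ of sort $Y$.*

*Proof.* Otherwise apply Principle III to the walk $j,j',y,B_t$ or to the walk $A_s,x,j,j'$. This contradicts 8.3(c) or 8.3(d). ∎

**Lemma 9.3.** *Every $\tau$-step ends in $D_t$.*

*Proof.* Consider the green walk from $A_t$ along the guarding cell to $A_s$, and then through $x,j,j',y$ to $B_t$. If it were not simple, then by Principle III and 8.3(b) it would shorten to $i_Yo_Y$. This means $j'=A_t$, against Lemma 9.2.

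So the part from $p_0$ to $y$ is a simple path labelled by (W4). Replace it by a red witness. By 8.3(b) the resulting red walk shortens to $i_Yo_Y$ or to $umv\sigma$. The second would identify two inner vertices of the witness. The first gives $A_t\xrightarrow{i_Y}y$. ∎

For each $\tau:s\to t$ and $x\in D_s$, choose a $\tau$-step from $x$ and let $f_\tau(x)$ be its end.

**Lemma 9.4.** *The sets $D_s$ and the functions $f_\tau$ form a solution.*

*Proof.* Every state is reachable from $\star$, so all the sets are nonempty. A vertex in $D_{s_1}\cap D_{s_2}$ would give a red walk labelled $i_Xo_X$ from $A_{s_1}$ to $B_{s_2}$. Principle III excludes this, since the full word is illegal and no shorter subword joins these hubs in $\mathbb T$.

Now suppose the three functions of a triangle take $x$ to $x'$. The three steps, with one edge added at each end, form a red walk $U$ from $A_s$ to $B_t$ as in 8.3(e). Only $i_X$ and $o_X$ repeat in its label. By Lemma 9.2, neither the two $i_X$-edges nor the two $o_X$-edges conflict. The full label is illegal, so Principle III shortens $U$ to $i_Xo_X$.

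If the two surviving edges were the first two, the first junction would be $B_t$. If they were the last two, the last junction would be $A_s$. Lemma 9.2 excludes both. So the first and the last edge survive, and $x=x'$. ∎

A finite counterexample gives a finite solution. This proves one direction of Lemma 5.1.

## 10. From a solution to a counterexample

Take a solution. Since no rule enters $\star$, we may shrink $D_\star$ to one element. Let $\mathbb M=\mathbb M(D)$.

**Lemma 10.1.** *Every simple path from $a$ to $b$ in $\mathbb M$ has a legal label, and no red one is labelled $q$.*

*Proof.* Its image in $\mathbb T$ is tame. So its label is plausible, and Lemma 6.2(i) gives the second claim.

It remains to consider the words excluded in Section 4.4. By Observation 8.1 their middle parts run between the indicated hubs. The clash word would need an element of $D_{s_1}\cap D_{s_2}$. A walk for a triangle word cannot enter a growing cell, which it could leave only by a letter $m$. So it follows $f_{\tau_1},f_{\tau_2},f_{\tau_3}$ through junctions and returns to its first element. It is therefore not simple. ∎

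**Lemma 10.2.** *Suppose a walk in $\mathbb M$ is labelled by a working view and uses an edge that is not two-coloured. Then each colour has a simple path with the same label and ends.*

*Proof.* Such an edge leads from $p_0$ to $p_1$ or $p_3$ in some module. We check the views in turn.

(W1) The walk joins $p_0$ to $p_2$. Green goes through $p_1$, and red through $p_3$.

(W2) For $mnk\,\ell$ the walk joins $p_0$ to $c$. Use the rail to $h$ and the edge $h\xrightarrow{\ell}c$. For $\ell'm'$ the walk joins $c'$ to $p_1$ or $p_3$. Go through $h'$.

(W3) Read backwards, the walk passes through $p_0$ and $T_\tau$. It enters $T_\tau$ along the growing cell or from $A_t$. In the first case it starts at an element $(X,x)$ with $x\in D_s$. Go instead through the junctions to $(Y,f_\tau(x))$, and then to $B_t$. In the second case it starts on the rail of $\tau$. Follow the rail to $A_t$, and go through any element of state $t$ to $B_t$. In both cases finish with an $m$-edge from $B_t$.

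(W4) The walk starts at $p_0$ and reaches $A_s$ after $mnk\,v$. It ends at $T_\tau$ or at some $(Y,f_\tau(x))$. Use the rail to $A_t$ and an $i_Y$-edge. ∎

Two-coloured walks count equally for both colours. So the working views agree in $\mathbb M$.

Let $\mathbb M^+$ be the $\{\alpha,\omega\}$-completion of $\mathbb M$. By Lemmas 3.1(i) and 10.1, no word of $\mathrm{Bad}$ holds at $(a,b)$, and $q$ holds there in green only. The public letters agree. By Lemma 3.1(ii), the other views need checking only at pairs $(x,y)$ with $x\notin U_b$ and $y\notin U_a$.

The edges leaving $U_a$ start at $a$, the edges entering $U_b$ end at $b$, and all of them are labelled $\alpha$ or $\omega$. A path from $x$ to $y$ labelled by a working view therefore avoids both sets and lies in $\mathbb M$. So these views still agree.

Finally, let a view $w\in\mathrm{Bad}$ hold at $(x,y)$ in some colour. Then $(x,y)\ne(a,b)$. If $w$ begins with $\alpha$ and $x\ne a$, the first edge leads into $U_a$. The path can leave $U_a$ only by a final edge $a\xrightarrow{\omega}b$. Symmetrically, if $w$ ends with $\omega$ and $y\ne b$, the path begins with $a\xrightarrow{\alpha}b$.

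So either $x=a$, $y\ne b$ and $w$ begins with $\alpha$, or $y=b$, $x\ne a$ and $w$ ends with $\omega$. By Lemma 3.1(ii), $w$ holds at $(x,y)$ in both colours.

Thus $\mathbb M^+$ is a counterexample, finite if the solution is. This completes the proof of Lemma 5.1. ∎

## 11. Trails

Take a new letter $e$, and let $\hat w$ be $w$ with $e$ inserted between every two consecutive letters. Let $\mathrm{Bad}'$ consist of the words of $\mathrm{Bad}$ that both begin with $\alpha$ and end with $\omega$. The query is now
$$\{\hat q\}\cup\{\hat w:w\in\mathrm{Bad}'\}.$$
The views are $e$, the public letters, and the words $\hat w$ where $w$ is a working view or belongs to $\mathrm{Bad}'$.

**Lemma 11.1.** *Under the trail semantics, this instance has a counterexample (a finite counterexample) if and only if the instance of Our Triangle Problem has a solution (a finite solution).*

*Proof.* Given a solution, take $\mathbb M$ from Section 10, without the completion. Split each vertex $x$ into a two-coloured edge $x^-\xrightarrow{e}x^+$. Replace each edge from $x$ to $y$ by one from $x^+$ to $y^-$, with the same label and colours.

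Walks labelled $\hat w$ correspond to walks of $\mathbb M$ labelled $w$, and simple paths become trails. By Lemma 10.2, the views obtained from working views agree. The single-letter views agree too.

In $\mathbb M$ no edge enters $a$ or leaves $b$. So every trail from $a^+$ to $b^-$ comes from a simple path. Moreover, there is only one $\alpha$-edge and one $\omega$-edge. By Lemma 10.1, the views obtained from $\mathrm{Bad}'$ are empty, and the query holds at $(a^+,b^-)$ in green only.

Conversely, take a counterexample with the pair $(a_0,b_0)$. Its $e$-edges are two-coloured. We form a new structure whose vertices are these $e$-edges and two new vertices $a,b$. In each colour, draw:

- an $\ell$-edge from $\varepsilon$ to $\varepsilon'$, for $\ell\ne e$, if an $\ell$-edge joins the head of $\varepsilon$ to the tail of $\varepsilon'$;
- an $\alpha$-edge from $a$ to $\varepsilon$, if an $\alpha$-edge joins $a_0$ to the tail of $\varepsilon$;
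- an $\omega$-edge from $\varepsilon$ to $b$, if an $\omega$-edge joins the head of $\varepsilon$ to $b_0$.

Two edges *conflict* if they come from the same original edge. For labels other than $\alpha,\omega$, conflicts have the properties required in Section 5. This is enough, since the walks in Sections 5–9 never repeat $\alpha$ or $\omega$.

A proper path labelled $w$ gives a trail labelled $\hat w$. A trail labelled $\hat w$ uses distinct $e$-edges. Working views repeat no letter, so simple paths with these labels are proper, and (F3) follows. Fact (F1) is immediate. Every path from $a$ to $b$ begins with $\alpha$ and ends with $\omega$, so the views and query words obtained from $\mathrm{Bad}'$ give (F4). The green answer at $(a_0,b_0)$ must then come from $\hat q$, which gives (F2).

Sections 6–9 now produce a solution, finite if the counterexample is. ∎

Together with Lemma 4.2, this completes the proof of Theorem 1.1.

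## 12. What cannot be improved

*Proof of Theorem 1.2.* The "if" direction is immediate. Suppose that $q=q_1\cdots q_l\notin\mathcal Q$ and that some letter of $q$ is not a view. For $l=1$, one green edge is a counterexample, so let $l\ge2$.

Choose a position $i$ with $q_i\notin\mathcal Q$, taking $i\in\{1,l\}$ if possible. The case $i=l$ is symmetric to $i=1$, so assume $i<l$. Take a path $a=x_0,\dots,x_l=b$ labelled $q$. Make its $i$-th edge $\gamma$ green and the others two-coloured. Complete it, with $\Lambda$ the whole alphabet and $N$ bounding the lengths of the views. Then add two-coloured edges labelled $q_i$:

- if $i=1$, from every new vertex of $U_a$ to $x_1$;
- if $1<i<l$, from $a$ to $x_i$ and from $x_{i-1}$ to $b$.

No red simple path from $a$ to $b$ is labelled $q$. In the first case, those of length at least 2 are longer than $q$. In the second case they begin or end with $q_i$, which differs from the views $q_1$ and $q_l$. The only simple path from $a$ to $b$ through $\gamma$ is labelled $q$, so the views agree at $(a,b)$.

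Consider any other pair $(x,y)$ of distinct vertices. Views of length 1 agree. Views of length at least 3 hold in both colours, by Lemma 3.1 or by a path through $U_a$, then $a$, then $b$.

Views of length 2 hold in both colours in the cases of Lemma 3.1(ii). In the remaining cases, a path using $\gamma$ can be rerouted through the added edges. For $i=1$, replace its middle vertex by a new vertex of $U_a$. For $i>1$, replace it by $a$ if $\gamma$ is the second edge, and by $b$ if $\gamma$ is the first. So we have a finite counterexample. ∎

*Proof of Proposition 1.3.* We use the criterion of [A11], in the form given in [KMO22]. For a word $w$ of length $l$, take the undirected graph on $\{0,\dots,l\}$ that joins $i<j$ when $w_{i+1}\cdots w_j$ is a view. Call $w$ *connected* if $0$ and $l$ lie in one component.

A connected word is determined. Start from a green walk labelled $w$ and follow a path from $0$ to $l$ in this graph. At position $i$, keep a walk with the same label and ends that is red up to $i$ and green afterwards. Each move uses one view.

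Suppose that $w\in Q_0$ is not connected, and let $\chi$ be the indicator function of the component of $0$. On $\{0,\dots,l\}\times\mathbb Z_2$, draw edges labelled $w_i$ from $(i-1,c)$: a green one to $(i,c)$, and a red one to $(i,c+\chi(i-1)+\chi(i))$. The views agree, and $w$ joins $(0,0)$ to $(l,0)$ in green. No red walk joins these vertices. This counterexample is finite and acyclic.

Hence $Q_0$ is determined exactly when all its words are connected. A two-way nondeterministic finite automaton recognizes the connected words, so this is an inclusion of regular languages. On acyclic databases the three semantics coincide. ∎

We leave open whether, under the trail semantics, it is decidable if a set of single-word views determines a single word.
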